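\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\softmax}{softmax}

\title{When Are Hyper-Representations Universal?\\
A Dichotomy for Separable Inner Penalties}
\author{Claude}
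\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel meta-learning, the outer problem selects a representation and the
inner problem fits a linear classifier on top of it. We determine when this
restriction costs nothing. The classifier is multinomial logistic regression
with a fixed coordinatewise penalty, which is even, strictly convex and
superlinear. The outer variables are the weight of the penalty and a
representation of arbitrary finite dimension. Episodes have bounded size and
distinct inputs, contain every class, and have a law that ignores the order of
the examples and the names of the classes. We prove that the inner problem can
approximate in mean every bounded symmetric learning rule, and can approach the
Bayes risk for every such law, if and only if the convex conjugate of the
penalty is not a polynomial. Thus the elastic net is universal, and so is every
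$\ell_p$ penalty with $1<p<\infty$, except for $p=2,\frac43,\frac65,\dots$
For the ridge penalty there are two-shot problems with nearly zero Bayes error on
which every representation is nearly at chance. If the inner problem is replaced
by a fixed number of proximal gradient steps with a tuned step size, and classes
are drawn independently, then ridge is the only penalty that can fail to
approach the Bayes risk.
\end{abstract}

\section{Introduction}

A meta-learner uses a collection of tasks to select a learning algorithm. In the
bilevel framework of \citet{franceschi2018}, this algorithm is the minimization
of an inner objective, and it is selected by minimizing a validation loss. Their
main instance is the \emph{hyper-representation}: a feature map is shared by all
tasks, and each task only fits a logistic classifier, or \emph{head}, on top of
it. The inner problem is then convex, which is what brings it within reach of
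their convergence theory. They regard the factorization into features and head
as a mild assumption. In this paper we ask whether it is.

The same design underlies prototypical networks \citep{snell2017}, ridge and
support vector heads \citep{bertinetto2019,lee2019}, and last-layer adaptation
\citep{raghu2020}. Its empirical success has led to the suggestion that a good
embedding is all that few-shot learning needs \citep{tian2020}. Statistical
analyses typically compare with the best representation in a class
\citep{maurer2016}, or assume that the tasks share a linear one
\citep{collins2022}. They do not tell us how the best representation compares
with the best learning algorithm.

For methods that adapt a whole network this comparison is understood.
\citet{finn2018} show that one gradient step on a sufficiently deep network can
approximate any continuous learning algorithm that ignores the order of the
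data. Their construction writes the training set into hidden layers and decodes
it with a nonlinear output network, and a linear head can do neither of these
things. The known separations point to limits of convex adaptation.
\citet{saunshi2020} separate convex from nonconvex meta-learning of an
initialization, and \citet{chua2021} separate frozen from fine-tuned
representations when tasks share a representation only approximately. There are
also lower bounds for linear and kernel methods that hold for every embedding
\citep{bendavid2002,kamath2020}. These constrain the dimension or the Euclidean
norm of the predictor, or use inputs drawn independently of the task. In
few-shot classification the inputs depend on the task, and we leave dimension
and norm free.

Our main contribution is an exact answer for separable penalties
(Sec.~\ref{sec:exact}). Let $\omega$ be the scalar penalty applied to each weight
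of the head. Under the assumptions of Sec.~\ref{sec:framework}, if the conjugate
$\omega^*$ is not a polynomial, then logistic regression on frozen features can
imitate any bounded symmetric learning rule, including its predicted
probabilities. The penalty is not learned, and the head has no hidden layer. If
$\omega^*$ is a polynomial, then the gap to the best learning rule can be as
large as the gap between guessing and perfect prediction. In particular, among
strongly convex penalties, the customary quadratic one is the only one that is
not universal.

As a second contribution, we give the corresponding criterion for a fixed number
$T$ of proximal gradient steps (Sec.~\ref{sec:approx}). It differs from the
criterion for the exact problem, as Table~\ref{tab:summary} shows. In
Sec.~\ref{sec:learning} we locate the failure of the ridge penalty at exactly
two shots, and we obtain a universally consistent bilevel meta-learner.

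\begin{table}[t]
\centering
\caption{Is the infimum of the outer objective equal to the Bayes risk in every
class environment (Sec.~\ref{sec:episodes})?}
\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
Penalty $\omega(w)$ & Exact inner problem & $T$ proximal steps\\
\midrule
$w^2$ & no & no\\
$|w|^p$, $p=\frac43,\frac65,\frac87,\dots$ & no & yes\\
$|w|^p$, any other $p>1$ & yes & yes\\
$w^2+c|w|$, $c>0$ & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

The criterion resembles the theorem of \citet{leshno1993} on activation
functions, and its proof uses a classical finite difference argument for ridge
functions \citep[see][]{pinkus2015}. That theorem does not apply here, for two
reasons. The same features must serve as input and output weights, and the input
is a dual solution which itself depends on those features. Our exceptional
exponents are those for which \citet{salzo2018} reduce $\ell_p$ regularization to
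a tensor kernel. We use their representer formula in the lower bound, together
with a counting method like that of \citet{bendavid2002}.

\section{A Bilevel Framework for Few-Shot Classification}
\label{sec:framework}

\subsection{Episodes and Learning Rules}
\label{sec:episodes}

Let $\cX$ be a Euclidean space and let $N\geq2$. A training set is a sequence
$S=((x_i,y_i))_{i=1}^n$ in $\cX\times[N]$ in which every label occurs. An
\emph{episode} $(S,x,y)$ adds a validation example. An \emph{environment} is a
probability law on episodes such that:
\begin{enumerate}
\item[(i)] $n\leq n_0$ for some constant $n_0$;
\item[(ii)] the inputs $x,x_1,\dots,x_n$ are almost surely distinct;
\item[(iii)] the law is invariant under reordering $S$ and under permuting the
labels.
\end{enumerate}
No independence is assumed. The usual benchmark protocol, which samples classes
and images without replacement and assigns labels at random, satisfies
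(i)--(iii).

Its population version is the $k$-shot \emph{class environment} $Q_{\Pi,k}$.
Here $\Pi$ is a law on atomless probability measures on $\cX$, called classes.
We draw $\mu_1,\dots,\mu_N$ independently from $\Pi$, and list in random order
$k$ independent examples from each $\mu_j$, labeled $j$. Then we draw $y$
uniformly and $x\sim\mu_y$.

A \emph{learning rule} is a measurable map $(S,x)\mapsto s(S,x)\in\R^N$. It is
\emph{symmetric} if it ignores the order of $S$ and if permuting the labels
permutes its coordinates accordingly. With
$\ell(s,y)=\log\sum_je^{s_j}-s_y$, its risk and its error are
\[
F(s)=\E\,\ell(s(S,x),y),\qquad
\err(s)=\Pr\big(\arg\max\nolimits_j s_j(S,x)\neq y\big),
\]
where ties go to the smallest index. Their infima over all rules are the Bayes
risk $f^*$ and the Bayes error $\err^*$. If $p(S,x)$ is the posterior of $y$,
Pinsker's inequality gives
\begin{equation}
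\label{eq:pinsker}
\err(s)-\err^*\leq\E\|p-\softmax(s)\|_1\leq\sqrt{2(F(s)-f^*)}.
\end{equation}
Scores matter only up to a common shift, so we compare them in the seminorm
$\osc(s)=\max_js_j-\min_js_j$. Note that
$|\ell(s,y)-\ell(s',y)|\leq\osc(s-s')$.

\subsection{Inner and Outer Objectives}

Throughout, a \emph{penalty} is an even, strictly convex function
$\omega:\R\to\R$ with $\omega(0)=0$ and $\omega(w)/|w|\to\infty$ as
$|w|\to\infty$. Its conjugate $\omega^*(z)=\sup_w\{zw-\omega(w)\}$ is finite and
continuously differentiable. We write
\[
\psi=\omega^*,\qquad \sigma=\psi'.
\]
The function $\sigma$ is continuous, odd, nondecreasing and onto $\R$, and
$z\in\partial\omega(w)$ if and only if $w=\sigma(z)$.

The outer variable is $\lambda=(h,\rho)$, where $\rho>0$ and $h:\cX\to\R^d$ is
measurable, with $d$ finite but arbitrary. The inner objective is
\begin{equation}
\label{eq:inner}
L_{\lambda,S}(W)=\sum_{i=1}^n\ell(Wh(x_i),y_i)
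+\rho\sum_{j=1}^N\sum_{l=1}^d\omega(W_{jl}).
\end{equation}
It has a unique minimizer $W_{\lambda,S}$, which defines the symmetric rule
$s_\lambda(S,x)=W_{\lambda,S}h(x)$. The outer objective is
$f(\lambda)=F(s_\lambda)$.

In the approximate problem we fix $T\geq1$, add a step size $\eta>0$ to
$\lambda$, and run
\begin{equation}
\label{eq:dyn}
W^0=0,\qquad
W^{t+1}=\prox_{\eta\rho\omega}\Big(W^t-\eta\sum_{i=1}^n
\nabla_W\ell(W^th(x_i),y_i)\Big),
\end{equation}
with the proximity operator applied entrywise. We set
$s_{T,\lambda}(S,x)=W^Th(x)$, where $W^T$ is the $T$-th iterate, and
$f_T(\lambda)=F(s_{T,\lambda})$.

\section{Universality of the Exact and Approximate Problems}

This section states the main results. The proofs are in the appendices.

\subsection{The Exact Problem}
\label{sec:exact}

\begin{theorem}[Universality]
\label{thm:univ}
Let $\omega$ be a penalty whose conjugate is not a polynomial. For every
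environment, every bounded symmetric rule $s$ and every $\varepsilon>0$, there
is $\lambda=(h,\rho)$, with $h$ bounded, such that
\[
\E\,\osc\big(s_\lambda(S,x)-s(S,x)\big)\leq\varepsilon .
\]
Moreover, $\inf_\lambda f(\lambda)=f^*$.
\end{theorem}
\noindent\textbf{Proof.} Appendix~\ref{app:univ}.
\medskip

The converse holds for a class of heads much larger than \eqref{eq:inner}. We
say that a rule has \emph{order $r$} if
\begin{equation}
\label{eq:order}
s_j(S,x)=\alpha_{0j}+\sum_{m=0}^r\ \sum_{i_1,\dots,i_m\in[n]}
\alpha_{i_1j}\cdots\alpha_{i_mj}\,K_{j,m}(x_{i_1},\dots,x_{i_m},x),
\end{equation}
where the $K_{j,m}$ are fixed measurable functions and the coefficients
$\alpha_{ij}$ are arbitrary measurable functions of $S$. The optimality
condition for \eqref{eq:inner} gives
\begin{equation}
\label{eq:representer}
(s_\lambda)_j(S,x)=\sum_{l=1}^dh_l(x)\,\sigma\Big(\sum_{i=1}^n\alpha_{ij}h_l(x_i)\Big),
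\qquad |\alpha_{ij}|\leq1/\rho .
\end{equation}
Hence every $s_\lambda$ has order $r$ when $\sigma$ is a polynomial of
degree $r$.

\begin{theorem}[Failure of finite order]
\label{thm:fail}
For all $r\geq1$, $N\geq2$, $k_0\geq r+1$ and $\varepsilon>0$, there is a
finitely supported law $\Pi$ on atomless probability measures on $\R$ such that,
in $Q_{\Pi,k}$:
\begin{enumerate}
\item[{\rm(a)}] $\err^*\leq\varepsilon$ for every $k\geq r+1$;
\item[{\rm(b)}] every rule of order $r$ has error at least $1-1/N-\varepsilon$,
for every $k\leq k_0$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} Appendix~\ref{app:fail}.

\begin{corollary}[Dichotomy]
\label{cor:dich}
For a penalty $\omega$ and any $N\geq2$, the following are equivalent:
\begin{enumerate}
\item[{\rm(a)}] $\omega^*$ is not a polynomial;
\item[{\rm(b)}] in every environment, $\inf_\lambda\E\osc(s_\lambda-s)=0$ for
every bounded symmetric rule $s$;
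\item[{\rm(c)}] in every environment, $\inf_\lambda f(\lambda)=f^*$;
\item[{\rm(d)}] in every class environment,
$\inf_\lambda\err(s_\lambda)=\err^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:univ} gives (a)$\Rightarrow$(b), and the last step of its proof
is (b)$\Rightarrow$(c). Inequality \eqref{eq:pinsker} gives
(c)$\Rightarrow$(d). Formula \eqref{eq:representer} and Theorem~\ref{thm:fail},
applied on a line in $\cX$, give (d)$\Rightarrow$(a).
\end{proof}

\begin{example}
If $\omega$ is strongly convex, then $\sigma$ is Lipschitz, so it is a
polynomial only when $\omega$ is quadratic. Take $r=1$ and $k=2$ in
Theorem~\ref{thm:fail}. With $\omega(w)=w^2$, no representation beats guessing by
more than $\varepsilon$. With $\omega(w)=w^2+c|w|$, for any $c>0$, some $\lambda$
has error at most $2\varepsilon$. The same holds for $w^2+\log\cosh w$, which
makes the inner objective strongly convex with a Lipschitz gradient, as in
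Remark~3.3 of \citet{franceschi2018}.
\end{example}

\begin{example}
For $\omega(w)=|w|^p/p$ we have $\omega^*(z)=|z|^{p'}/p'$ with $p'=p/(p-1)$.
Universality fails exactly when $p'$ is an even integer.
\end{example}

\begin{remark}
The idea behind Theorem~\ref{thm:univ} can be read from
\eqref{eq:representer}. Consider a feature whose values on small cells of $\cX$
are independent centered random variables. On average it contributes nothing at
a validation point lying in a new cell, but it does affect the multipliers
$\alpha_{ij}$. We use features of this kind, with a large weight, to fix the
multipliers at values that encode the training set. We then add features whose
mean is small but nonzero. Their contribution at $x$ factors as the mean at $x$
times an expectation of $\sigma$ that depends on $S$. This separates the input
and output roles of the features. If $\sigma$ is not a polynomial, those
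expectations span all the functions of $S$ that we need.
\end{remark}

\subsection{The Approximate Problem}
\label{sec:approx}

\begin{theorem}[Finite horizon]
\label{thm:unrolled}
Let $\omega$ be a penalty and fix $T\geq1$. Then
$\inf_{h,\rho,\eta}f_T=f^*$ in every class environment if and only if $\omega$
is not quadratic.
\end{theorem}
\noindent\textbf{Proof.} Appendix~\ref{app:rest}.

\begin{remark}
\citet{franceschi2018} propose to treat truncated dynamics as a learning
algorithm of independent interest. The results above show that it can be more
expressive than the problem it approximates. For $\omega(w)=|w|^{4/3}$ there are
four-shot environments in which the exact head is nearly at chance for every
$\lambda$, while for each $T$ some $T$-step head is nearly perfect. The step size
here is an outer variable, and it need not be small enough for \eqref{eq:dyn} to
converge.
\end{remark}

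\section{Consequences for Learning Hyper-Representations}
\label{sec:learning}

\subsection{One Shot versus Two}

Rules of order one include the method of \citet{franceschi2018} for every $T$,
gradient descent on the last layer from a learned initialization, and the heads
of \citet{snell2017}, \citet{bertinetto2019} and \citet{lee2019}. By
Theorem~\ref{thm:fail}, all of them can be nearly at chance on a problem that two
shots almost solve, even when they are given any prescribed larger number of
shots. The number two cannot be lowered.

\begin{proposition}[One shot]
\label{prop:one}
Let $\omega$ be quadratic. In every one-shot class environment,
$\inf_\lambda\err(s_\lambda)=\inf_\lambda\err(s_{T,\lambda})=\err^*$ for every
$T\geq1$.
\end{proposition}
\noindent\textbf{Proof.} Appendix~\ref{app:rest}.
\medskip

This proposition rests on known ideas. A distribution of tasks induces an
optimal similarity for nearest neighbor prediction \citep{baxter1997}, and the
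density ratio of same-class pairs is a positive semidefinite kernel
\citep{johnson2023}.

\subsection{Universal Consistency}

Fix $N$ and $n_0$. Let $\lambda_1,\lambda_2,\dots$ enumerate the pairs $(h,\rho)$
in which $\rho$ is rational and $h$ is a ReLU network with rational parameters
and outputs clipped to a bounded rational interval. Formula
\eqref{eq:representer} gives a bound $B_m$ on the loss of $s_{\lambda_m}$ that
does not depend on the environment. Given $J$ independent episodes, let
$\hat\lambda_J$ minimize the average validation loss over the $\lambda_m$ with
$m\leq J$ and $B_m\leq J^{1/4}$. This set is nonempty for large $J$.

\begin{corollary}[Consistency]
\label{cor:cons}
If $\omega^*$ is not a polynomial, then in every environment with $n\leq n_0$ we
have $f(\hat\lambda_J)\to f^*$ and $\err(s_{\hat\lambda_J})\to\err^*$ almost
surely as $J\to\infty$.
\end{corollary}
\noindent\textbf{Proof.} Appendix~\ref{app:rest}.
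\medskip

Here the size of the episodes stays bounded, and the comparison is with all
learning rules.

\section{Conclusions}

For logistic heads with a separable penalty, universality is decided by whether
the conjugate of the penalty is a polynomial. Frozen features, a linear head and
a convex inner problem are together compatible with Bayes optimal few-shot
learning. The obstruction in the usual design comes from its Euclidean geometry.

These are results about expressive power. The representations we construct are
very large, and we do not show that hypergradient descent finds them. It would be
useful to identify environments in which a nonquadratic penalty helps at moderate
dimension, and to extend the criterion to penalties that couple the coordinates.

\appendix

\section{Proof of Theorem~\ref{thm:univ}}
\label{app:univ}

All partitions of $\cX$ are taken from one nested sequence of finite partitions.
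The $m$-th consists of the dyadic cubes of side $2^{-m}$ in $[-m,m)^{\dim\cX}$
and the complement of their union. This sequence separates points and generates
the Borel sets.

We use the following elementary fact twice.
\begin{quote}
$(*)$ Let convex functions on a closed convex subset of a Euclidean space, with
values in $\R\cup\{+\infty\}$, converge uniformly on compact sets to a finite
continuous function with a unique minimizer. Then they eventually have
minimizers, and all of these converge to that minimizer.
\end{quote}
Indeed, on a small sphere around the limiting minimizer the values eventually
exceed the value at the center, and convexity excludes minimizers outside the
sphere.

\subsection{Weighted Features}

Given bounded features $g_l:\cX\to\R$, finitely many, with weights $\gamma_l>0$,
and a constant $C>0$, consider
\begin{equation}
\label{eq:weighted}
\min_W\ C\sum_i\ell(\tilde s(x_i),y_i)+\sum_{j,l}\gamma_l\,\omega(W_{jl}),
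\qquad \tilde s_j(x)=\sum_l\gamma_lW_{jl}g_l(x).
\end{equation}
Suppose that $\gamma_l=m_l/m$ with positive integers $m_l,m$. Let $h$ contain
$m_l$ copies of $g_l/m$, and let $\rho=1/(mC)$. By uniqueness, the minimizer of
\eqref{eq:inner} treats all copies alike, so $s_\lambda=\tilde s$. The solution
of \eqref{eq:weighted} is unique and locally bounded in $\gamma$, hence
continuous in $\gamma$. If the features are constant on the cells of a finite
partition and $n\leq n_0$, only finitely many problems \eqref{eq:weighted} occur.
Then, for any positive real weights, $\tilde s$ is a uniform limit of rules
$s_\lambda$. It therefore suffices to work with \eqref{eq:weighted}.

At its solution put $p_i=\softmax(\tilde s(x_i))$ and
$\beta_{ij}=C(\one[y_i=j]-p_{ij})$. Optimality means
$\sum_i\beta_{ij}g_l(x_i)\in\partial\omega(W_{jl})$, so
\begin{equation}
\label{eq:score}
\tilde s_j(x)=\sum_l\gamma_l\,g_l(x)\,\sigma\Big(\sum_i\beta_{ij}g_l(x_i)\Big).
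\end{equation}
Furthermore, $\beta$ minimizes the convex dual objective
\begin{equation}
\label{eq:dual}
\sum_{j,l}\gamma_l\,\psi\Big(\sum_i\beta_{ij}g_l(x_i)\Big)
+C\sum_{i,j}p_{ij}\log p_{ij},\qquad p_{ij}=\one[y_i=j]-\beta_{ij}/C,
\end{equation}
over the matrices for which each $p_i$ is a probability vector. To see this, note
that the derivative in $\beta_{ij}$ equals $\tilde s_j(x_i)-\log p_{ij}-1$, which
does not depend on $j$. The domain of \eqref{eq:dual} is the part of the cone
\[
\mathcal C=\Big\{\beta\in\R^{n\times N}:\ \sum_j\beta_{ij}=0,\quad
\beta_{ij}\leq0\text{ for }j\neq y_i\Big\}
\]
on which $\beta_{iy_i}\leq C$ for all $i$. We write $\beta_j\in\R^n$ for the
$j$-th column of $\beta$.

\subsection{Interpolation with Centered Noise}

This subsection uses only that $\sigma=\psi'$ is continuous, odd and not a
polynomial. Write $\Delta_uG(\xi)=G(\xi+u)-G(\xi)$. We recall Fr\'echet's
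theorem: a continuous $\phi:\R\to\R$ such that $\Delta_t^m\phi\equiv0$ for some
$m$ and all $t$ is a polynomial.

\begin{lemma}
\label{lem:ridge}
Let $V\subset\R^n$ be a finite set of pairwise nonparallel vectors without zero
coordinates. Let
\[
G(\xi)=\sum_{v\in V}\pi_v(\xi)\,\sigma(\langle v,\xi\rangle),
\]
where each $\pi_v$ is a constant or a linear form. Suppose that
$\int G\,d\tau_1\cdots d\tau_n=0$ for all finitely supported signed measures
$\tau_i$ on $\R$ with zero mass and zero first moment. Then $\pi_v=0$ for
all $v$.
\end{lemma}

\begin{proof}
Suppose that $\pi_v\neq0$, and let $G_v$ be the corresponding term. Let
$b_1,\dots,b_n$ be the standard basis. Taking second differences as the $\tau_i$
gives $\prod_i\Delta^2_{tb_i/v_i}G\equiv0$ for all $t\in\R$. For each $v'\neq v$
choose $u_{v'}$ with $\langle v',u_{v'}\rangle=0$ and
$\langle v,u_{v'}\rangle=1$. The term $G_{v'}$ is affine along $u_{v'}$, so
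$\Delta^2_{tu_{v'}}G_{v'}\equiv0$. Differences commute, and therefore
\[
\mathcal D_t=\prod_i\Delta^2_{tb_i/v_i}\prod_{v'\neq v}\Delta^2_{tu_{v'}}
\]
annihilates $G_v$.

If $\pi_v$ is constant or proportional to $\langle v,\cdot\rangle$, then $G_v$ is
a nonzero multiple of $\phi(\langle v,\cdot\rangle)$, with $\phi(z)=\sigma(z)$ or
$\phi(z)=z\sigma(z)$. Otherwise there is $u\perp v$ with $\pi_v(u)=1$, and
$\Delta_uG_v=\phi(\langle v,\cdot\rangle)$ with $\phi=\sigma$. In all cases
$\mathcal D_t$ annihilates $\phi(\langle v,\cdot\rangle)$. Every increment in
$\mathcal D_t$ has inner product $t$ with $v$, so
$\Delta_t^{2n+2|V|-2}\phi\equiv0$. Hence $\phi$ is a polynomial, and so is
$\sigma$, a contradiction.
\end{proof}

Fix a finite partition $\cA$, and let $a(x)$ be the cell of $x$. A \emph{noise}
is a family $\nu=(\nu_a)_{a\in\cA}$ of finitely supported probability measures on
$\R$ with mean zero. For $\ba\in\cA^n$ and $v\in\R^n$, let
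$\xi_i\sim\nu_{a_i}$ be independent, and set
\[
\Gamma_\nu(\ba,v)=\E\,\sigma(\langle v,\xi\rangle),\qquad
\Psi_\nu(\ba,v)=\E\,\psi(\langle v,\xi\rangle),\qquad
\nabla\Psi_\nu(\ba,v)=\E\,\xi\,\sigma(\langle v,\xi\rangle).
\]
Under a simultaneous reordering of $\ba$ and $v$, the function $\Gamma_\nu$ is
invariant and the vector field $\nabla\Psi_\nu$ is equivariant. Also,
$\Gamma_\nu$ is odd in $v$.

\begin{lemma}
\label{lem:interp}
Let $\cP$ be a finite set of pairs $(\ba,v)$, possibly of different lengths,
which is closed under reordering and in which no $v$ has a zero coordinate.
\begin{enumerate}
\item[{\rm(a)}] Suppose that $v=v'$ whenever $(\ba,v),(\ba,v')\in\cP$ and $v,v'$
are parallel. Then the $\Gamma_\nu$ span all invariant functions on $\cP$, and
the $\nabla\Psi_\nu$ span all equivariant vector fields on $\cP$.
\item[{\rm(b)}] Suppose instead that $v=\pm v'$ in that situation, and that $\cP$
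is closed under $v\mapsto-v$. Then the $\Gamma_\nu$ span all odd invariant
functions on $\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Otherwise the space in question contains some $c\neq0$ that is orthogonal to all
$\Gamma_\nu$, respectively to all $\nabla\Psi_\nu$. Put
\[
G_{\ba}(\xi)=\sum_{v:(\ba,v)\in\cP}\pi_{\ba,v}(\xi)\,\sigma(\langle v,\xi\rangle),
\]
with $\pi_{\ba,v}=c(\ba,v)$ for functions and
$\pi_{\ba,v}(\xi)=\langle c(\ba,v),\xi\rangle$ for vector fields. Then
$G_{\ba}(\xi)$ is invariant under simultaneous reordering of $\ba$ and $\xi$.
Orthogonality says that
\begin{equation}
\label{eq:orth}
\sum_{\ba'}\int G_{\ba'}\ d\Big(\bigotimes_i\nu_{a'_i}\Big)=0
\qquad\text{for every noise }\nu.
\end{equation}

Choose $\ba$ of maximal length $n$ with $c(\ba,\cdot)\neq0$, and let
$\tau_1,\dots,\tau_n$ be as in Lemma~\ref{lem:ridge}. Let $\nu_0$ be a finitely
supported centered probability measure whose support contains those of the
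$\tau_i$. For small $u\in\R^n$, the measures
$\nu_a=\nu_0+\sum_{i:a_i=a}u_i\tau_i$ form a noise. The left side of
\eqref{eq:orth} is then a polynomial in $u$ that vanishes near zero. Only
reorderings of $\ba$ contribute to the monomial $u_1\cdots u_n$, with one term for
each permutation of $[n]$. By invariance, its coefficient is
$n!\int G_{\ba}\,d\tau_1\cdots d\tau_n$, so this integral is zero.

In case (a), Lemma~\ref{lem:ridge} gives $c(\ba,\cdot)=0$, a contradiction. In
case (b), the terms of $v$ and $-v$ are equal, because $c$ and $\sigma$ are both
odd. We merge them and conclude in the same way.
\end{proof}

\subsection{Multipliers that Encode the Training Set}

The \emph{pattern} of a training set is $P=(\ba,(y_i)_{i\leq n})$, where
$a_i=a(x_i)$. There are finitely many patterns with $n\leq n_0$. A \emph{marked
pattern} is a pair $(P,j)$ with $j\in[N]$. Two marked patterns are
\emph{equivalent} if they differ by a reordering and a permutation of the labels,
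the latter being applied to the mark as well.

By \eqref{eq:score}, the score of class $j$ sees the labels only through
$\beta_j$. For $N\geq3$, this column must therefore reveal how the other examples
are divided into classes. The next lemma arranges this.

\begin{lemma}
\label{lem:encode}
There exist a smooth compactly supported $\varphi\geq0$, a number $\kappa>0$, and
a finite combination $\Psi=\sum_\nu\theta_\nu\Psi_\nu$ with $\theta_\nu\geq0$,
with the following properties. Put $\psi_0(z)=\int\psi(tz)\varphi(t)\,dt$.
\begin{enumerate}
\item[{\rm(a)}] For every pattern $P$, the function
\[
D_P(\beta)=\sum_{i,j}\psi_0(\beta_{ij})+\sum_j\Psi(\ba,\beta_j)
-\kappa\sum_i\beta_{iy_i}
\]
has a unique minimizer $\beta^P$ on $\mathcal C$.
\item[{\rm(b)}] Let $\Phi$ be a function of marked patterns that is constant on
equivalence classes and satisfies $\sum_j\Phi(P,j)=0$. Then $\Phi$ is a linear
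combination of the functions $(P,j)\mapsto\Gamma_\nu(\ba,\beta^P_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The unperturbed problem.} Choose $b>0$ in the support of the Stieltjes
measure $d\sigma$, and let $\varphi$ be positive exactly on $(1/N,2)$. The
function $\psi_0$ is even, convex and $C^1$. For $z>0$, Fubini's theorem gives
$\psi_0'(z)=\int_0^\infty\int_{u/z}^\infty t\varphi(t)\,dt\,d\sigma(u)$. So
$\psi_0$ is $C^2$ there, with
\[
\psi_0''(z)=z^{-3}\int_0^\infty u^2\varphi(u/z)\,d\sigma(u).
\]
It follows that $A=\psi_0''((N-1)b)$ and $B=\psi_0''(b)$ are positive. Set
\begin{equation}
\label{eq:bar}
\kappa=\psi_0'((N-1)b)+\psi_0'(b),\qquad
\bar\beta_{ij}=b\,(N\one[y_i=j]-1).
\end{equation}
On $\mathcal C$ we use the coordinates $u_{ij}=-\beta_{ij}\geq0$ for $j\neq y_i$,
so that $\beta_{iy_i}=\sum_lu_{il}$. Then
\begin{equation}
\label{eq:grad}
\frac{\partial D_P}{\partial u_{ij}}
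=\psi_0'\Big(\sum_lu_{il}\Big)+\psi_0'(u_{ij})-\kappa
+\partial_i\Psi(\ba,\beta_{y_i})-\partial_i\Psi(\ba,\beta_j).
\end{equation}
For $\Psi=0$, the point $\bar\beta$ is an interior critical point. Its Hessian is
block diagonal with positive definite blocks $A\one\one^\top+BI$. Hence
$\bar\beta$ is the unique minimizer.

Let $\bar\cP$ be the set of pairs $(\ba,\bar\beta_j)$ over all marked patterns.
Every label occurs, so each $\bar\beta_j$ contains both values $(N-1)b$ and $-b$.
Two such vectors with a positive ratio are equal. A negative ratio forces $N=2$
and is then $-1$. Thus $\bar\cP$ satisfies the hypothesis of
Lemma~\ref{lem:interp}(b) if $N=2$, and that of Lemma~\ref{lem:interp}(a) if
$N\geq3$.

If $N=2$, take $\Psi=0$. The pair $(\ba,\bar\beta_j)$ determines $(P,j)$ up to
equivalence, and $\bar\beta_2=-\bar\beta_1$. So $\Phi$ is an odd invariant
function on $\bar\cP$, and (b) follows.

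\emph{The perturbation for $N\geq3$.} Take $\Psi=\epsilon\Psi_1$, where $\Psi_1$
is a nonnegative combination of the $\Psi_\nu$ to be chosen. By $(*)$, the
minimizers of $D_P$ tend to $\bar\beta$ as $\epsilon\to0$. Since $D_P$ is
strictly convex in a fixed neighborhood of $\bar\beta$, (a) holds for small
$\epsilon$. Let $e$ be the restriction of $\nabla\Psi_1$ to $\bar\cP$, and write
$e_{ij}$ for the $i$-th coordinate of $e(\ba,\bar\beta_j)$. We apply the inverse
function theorem to the unperturbed part of \eqref{eq:grad} and use the
continuity of $\nabla\Psi_1$. This gives
\begin{equation}
\label{eq:expand}
\beta^P=\bar\beta+\epsilon\,\dot\beta^P(e)+o(\epsilon),\qquad\text{where}\quad
A\sum_l\dot u_{il}+B\dot u_{ij}=e_{ij}-e_{iy_i}\quad(j\neq y_i).
\end{equation}
These equations define $\dot\beta^P(e)$ as a linear function of any equivariant
field $e$ on $\bar\cP$.

Let $(P,j)$ and $(P',j')$ be inequivalent marked patterns with the same $\ba$ and
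the same unperturbed marked column $\bar v$. We claim that the fields $e$ with
\begin{equation}
\label{eq:bad}
\dot\beta^P_j(e)-\dot\beta^{P'}_{j'}(e)\in\R\bar v
\end{equation}
form a proper subspace. Let $H$ be an injective real function on finite multisets
of cells, and consider the equivariant field whose $i$-th coordinate at
$(\ba,v)$ is $\one[v_i>0]\,H(\{a_l:v_l>0\})$. Let $H_i$ be the value of $H$ on
the multiset of cells of the class that contains $i$ in $P$, and define $H_i'$
from $P'$. Solving \eqref{eq:expand} gives
\[
\dot\beta^P_{ij}=-\frac{H_i\,\bar\beta_{ij}}{b\,((N-1)A+B)} .
\]
So \eqref{eq:bad} would make $H_i-H_i'$ independent of $i$. This difference is
zero on the marked class, which consists of the same indices in both patterns.
Hence $H_i=H'_i$ for all $i$. The number of classes with a given multiset of
cells $E$ is $|\{i:H_i=H(E)\}|/|E|$, so it is the same in $P$ and $P'$. As the
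marked classes agree, the marked patterns are equivalent. This contradiction
proves the claim.

By Lemma~\ref{lem:interp}(a), the convex cone generated by the $\nabla\Psi_\nu$
has nonempty interior among the equivariant fields on $\bar\cP$. We can therefore
choose $\Psi_1$ so that $e$ avoids the finitely many subspaces \eqref{eq:bad}.

\emph{Conclusion for $N\geq3$.} Suppose that two marked patterns have the same
$\ba$ and that $\beta^P_j$ and $\beta^{P'}_{j'}$ are parallel along a sequence
$\epsilon\to0$. Their limits are parallel, hence equal to a common $\bar v$, and
their ratio is eventually positive. The vector
$(\beta^P_j-\beta^{P'}_{j'})/\epsilon$ is a multiple of $\beta^P_j$, so in the
limit \eqref{eq:bad} holds. The marked patterns are therefore equivalent. By
uniqueness of the minimizers, the two columns are then reorderings of each other.
They have the same norm, so their ratio is one.

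There are finitely many pairs of marked patterns. We may thus fix $\epsilon>0$
such that no $\beta^P$ has a zero entry, and such that parallel columns with the
same $\ba$ are equal and come from equivalent marked patterns. The set
$\cP=\{(\ba,\beta_j^P)\}$ is closed under reordering and satisfies the hypothesis
of Lemma~\ref{lem:interp}(a), and $\Phi$ is a well-defined invariant function on
it. This proves (b).
\end{proof}

\subsection{Construction of the Representation}

\noindent\emph{Proof of Theorem~\ref{thm:univ}.}
We choose, in this order, a partition $\cA$, a small $\delta>0$, a large $M$, and
a finer partition $\cZ$.

\emph{Step 1: the target.} After a common shift, $\sum_js_j=0$. Replace $s$ by
its conditional expectation given $a(x)$ and the pattern of $S$, set to zero on
configurations of probability zero. By martingale convergence, for fine enough
$\cA$ this changes $s$ by at most $\varepsilon/4$ in $\E\osc$. By (iii), the new
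rule is symmetric. We apply Lemma~\ref{lem:encode}(b) for each value of $a(x)$ and
obtain finitely many noises $\nu$ and functions $c_\nu:\cA\to\R$ such that
\begin{equation}
\label{eq:target}
s_j(S,x)=\sum_\nu c_\nu(a(x))\,\Gamma_\nu(\ba,\beta^P_j).
\end{equation}
Define
\begin{equation}
\label{eq:readout}
R_\delta(a,\ba,v)=\sum_\nu c_\nu(a)\
\E\,\sigma\Big(\sum_iv_i\big(\xi_i+\delta c_\nu(a_i)\big)\Big),
\end{equation}
where in each term the $\xi_i\sim\nu_{a_i}$ are independent. This is continuous
in $(\delta,v)$. Fix $\delta>0$ such that $R_\delta(a(x),\ba,\beta^P_j)$ is always
within $\varepsilon/16$ of \eqref{eq:target}.

\emph{Step 2: the features.} Let $\cZ$ refine $\cA$, and let $z(x)$ be the cell
of $x$ in $\cZ$. For a noise $\nu$ and a function $c:\cA\to\R$, consider the
random function
\[
x\mapsto\xi_{z(x)}+c(a(x)),
\]
where the $\xi_z$ are independent and $\xi_z\sim\nu_a$ for $z\subset a$. The
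\emph{block} $(\nu,c)$ of weight $\gamma$ consists of its finitely many
realizations, each weighted by $\gamma$ times its probability. In
\eqref{eq:weighted} we take $C=e^{\kappa M}$ and three groups of features,
omitting those of weight zero:
\begin{enumerate}
\item[1)] $t\one_z$ with weight $\varphi(t)$, for $z\in\cZ$ and
$t\in M^{-1}\mathbb Z$;
\item[2)] the blocks $(\nu,0)$ of weight $M\theta_\nu$, for the noises in $\Psi$;
\item[3)] the blocks $(\nu,\delta c_\nu)$ of weight $1/\delta$, for the noises in
\eqref{eq:target}.
\end{enumerate}
Call an episode \emph{separated} if its $n+1$ inputs lie in different cells
of $\cZ$.

\emph{Step 3: the multipliers.} This step is a version of the hard margin limit
of logistic regression \citep{rosset2003}. On a separated episode, the three
groups contribute to \eqref{eq:dual} the terms
\[
\sum_{i,j}\sum_{t\in M^{-1}\mathbb Z}\varphi(t)\psi(t\beta_{ij}),\qquad
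M\sum_j\Psi(\ba,\beta_j),\qquad
\frac1\delta\sum_{j,\nu}\E\,\psi\Big(\sum_i\beta_{ij}(\xi_i+\delta c_\nu(a_i))\Big),
\]
where we used $\psi(0)=0$. The entropy term of example $i$ is
\[
-\kappa M\beta_{iy_i}+\sum_{j\neq y_i}u_{ij}\log u_{ij}
+(C-\beta_{iy_i})\log(1-\beta_{iy_i}/C).
\]
These expressions depend on the episode only through its pattern, and they do not
depend on $\cZ$. The first one, divided by $M$, is a Riemann sum. Hence
\eqref{eq:dual} divided by $M$ converges to $D_P$ as $M\to\infty$, uniformly on
compact subsets of $\mathcal C$. By $(*)$, the multipliers $\beta$ converge to
$\beta^P$, uniformly over $\cZ$ and over separated episodes.

\emph{Step 4: the scores.} We evaluate \eqref{eq:score} at the validation point
of a separated episode. A feature of group 1 that is nonzero at $x$ vanishes on
$S$, and $\sigma(0)=0$, so this group contributes zero. The variable $\xi_{z(x)}$
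is centered and independent of the $\xi_{z(x_i)}$. So group 2 contributes zero,
and group 3 gives
\[
\tilde s_j(x)=R_\delta(a(x),\ba,\beta_j).
\]
By Step 3 we can fix $M$, independently of $\cZ$, such that
$\osc(\tilde s-s)\leq\varepsilon/4$ on every separated episode.

\emph{Step 5: the remaining episodes.} We always have $|\beta_{ij}|\leq C$. The
features are bounded by a constant $G$, and those that are nonzero at a given
point have total weight at most a constant $G'$. Neither constant depends on
$\cZ$. By \eqref{eq:score}, $|\tilde s_j(x)|\leq G'G\,\sigma(n_0CG)$ on all
episodes. By (ii), the probability that an episode is not separated tends to zero
as $\cZ$ is refined. We fix $\cZ$ so that these episodes contribute at most
$\varepsilon/4$ to $\E\osc(\tilde s-s)$. Passing to rational weights costs at
most a further $\varepsilon/4$. This proves the first assertion.

\emph{Step 6: the Bayes risk.} By (iii), the posterior $p$ has a symmetric
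version. For $\epsilon>0$, the rule $s_j=\log(p_j+\epsilon)$ is bounded and
symmetric, and $\ell(s,y)\leq-\log p_y+N\epsilon$. So $F(s)\leq f^*+N\epsilon$.
Since $\ell$ is $1$-Lipschitz for $\osc$, the first assertion gives
$\inf f=f^*$. \qed

\section{Proof of Theorem~\ref{thm:fail}}
\label{app:fail}

We use the bound of \citet{warren1968} in the form given by
\citet{goldberg1995}: $m$ real polynomials of degree at most $D\geq1$ in
$V\leq m$ variables have at most $(8eDm/V)^V$ sign vectors in $\{-,0,+\}^m$. When
$V>m$ there are at most $3^m$. In all cases there are at most $(8eDm)^V$.

\emph{The classes.} Let $q\to\infty$, with $r,N,k_0$ fixed. Implied constants
depend only on $r,N,k_0$. Put
\[
J=Nq^{r+1},\qquad t=\lceil q^{1/(2r+4)}\rceil .
\]
Let $Z$ be a $J\times t$ table of independent uniform \emph{symbols} from $[q]$.
Each row defines a class: choose one of its $t$ entries uniformly, and add an
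independent uniform variable in $[0,1)$. These classes have densities, and an
input determines its symbol. Let $\Pi$ choose a row uniformly. We show that some
table has both properties.

\emph{The Bayes error.} Extra examples can be ignored, so let $k=r+1$. Say that a
label $j$ is compatible if some row contains the symbol of $x$ and the symbols of
all examples labeled $j$. The true label is compatible, and we predict any
compatible label.

Consider a wrong label $j$, with probabilities taken over the table and the
episode. Except with probability $O(1/t)$, the class of $j$ and the class of $x$
are different rows and the $r+2$ symbols involved are distinct. If the two rows
differ, the row of $j$ contains the symbol of $x$ with probability at most $t/q$.
Likewise, the row of $x$ contains the first symbol labeled $j$ with probability
at most $t/q$. Any other row is independent of these two, and contains $r+2$ given
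distinct symbols with probability at most $(t/q)^{r+2}$. Therefore
\begin{equation}
\label{eq:bayes}
\E_Z\err^*=O\big(1/t+t/q+J(t/q)^{r+2}\big)\to0 .
\end{equation}

\emph{Reduction to symbols.} Fix $k\leq k_0$. Let $\mathbf K$ denote a family of
kernels as in \eqref{eq:order} with arguments in $[q]$. It has at most
$2Nq^{r+1}=2J$ entries. Together with the symbols of a training set and
coefficients $\alpha$, it defines a classifier $\phi:[q]\to[N]$. Put
\[
\mathrm{acc}(Z)=\sup_{\mathbf K}\ \E\ \max_\alpha\ \frac1{Nt}
\sum_{j=1}^N\sum_{l=1}^t\one\big[\phi(Z_{c_j,l})=j\big],
\]
where the expectation is over the rows $c_1,\dots,c_N$ and the training set.
Constant classifiers show that $\mathrm{acc}(Z)\geq1/N$. Let $\mathrm{rep}(Z)$ be
the probability that two inputs of an episode have the same symbol. Then
$\E_Z\mathrm{rep}(Z)=O(1/t)$. We claim that every rule $s$ of order $r$ satisfies
\begin{equation}
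\label{eq:reduce}
1-\err(s)\leq\mathrm{acc}(Z)+\mathrm{rep}(Z).
\end{equation}
Draw independent uniform $U_1,\dots,U_q$ in $[0,1)$, and generate every input with
symbol $v$ as $v+U_v$. When the symbols of an episode are distinct, its inputs
have the same conditional law as before. So the accuracy of $s$ changes by at
most $\mathrm{rep}(Z)$. For fixed $U$, the kernels of $s$ restrict to a family
$\mathbf K$, and its coefficients depend only on the training set. Its accuracy
in the modified experiment is thus at most $\mathrm{acc}(Z)$, which proves
\eqref{eq:reduce}.

\emph{Counting.} Independently of $Z$, split the rows uniformly at random into
$J/N$ ordered groups of size $N$. For each group, draw the positions and the
order of a training set. We call these choices a \emph{design}. Each group is
distributed as in an episode conditioned on distinct rows, an event of
probability $1-O(1/J)$. Averaging over the groups and moving the supremum inside
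the expectation gives
\begin{equation}
\label{eq:design}
\E_Z\mathrm{acc}(Z)\leq O(1/J)+\E_{\rm design}\,\E_Z\
\max_{\mathbf K,(\alpha^g)}\ \frac1{Jt}\sum_{g,j,l}
\one\big[\phi_g(Z_{c_{g,j},l})=j\big].
\end{equation}
Here $c_{g,j}$ is the $j$-th row of group $g$, and $\phi_g$ is the classifier
defined by $\mathbf K$, the training set of $g$, and its own coefficients
$\alpha^g$.

Fix the design. In each row reserve exactly $k$ positions, including all those
used for training, and condition on the reserved entries. The tuple $(\phi_g)_g$
is determined by the signs of the score differences for all groups and all
symbols. These are at most $JNq$ polynomials of degree at most $r+1$ in at most
$2J+J(Nk+1)$ variables. By Warren's bound, the set $\mathcal T$ of possible
tuples satisfies $\log|\mathcal T|=O(J\log q)$. This set does not depend on the
unreserved entries.

For a fixed tuple, the $J(t-k)$ indicators at unreserved positions are
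independent. Their means average to $1/N$, because
$\sum_j\Pr(\phi_g(v)=j)=1$ for a uniform symbol $v$. By Hoeffding's maximal
inequality, the inner expectation in \eqref{eq:design} is at most
\[
\frac kt+\frac1N+\sqrt{\frac{\log|\mathcal T|}{2J(t-k)}}
=\frac1N+O\Big(\sqrt{\frac{\log q}t}\Big).
\]

\emph{Conclusion.} Add the $(r+1)$-shot Bayes error to the sum over $k\leq k_0$
of the nonnegative quantities $\mathrm{acc}(Z)-1/N+\mathrm{rep}(Z)$. By
\eqref{eq:bayes} and the last estimate, the expectation of the total tends to
zero. For large $q$ some table makes it at most $\varepsilon$. This table
satisfies (a), and by \eqref{eq:reduce} it satisfies (b). \qed

\section{Proofs of the Remaining Results}
\label{app:rest}

In a class environment, the posterior of $y=j$ given $a(x)$ and the pattern of
$S$ is proportional to
\begin{equation}
\label{eq:post}
\zeta_j=\frac{\E_{\mu\sim\Pi}\big[\mu(a(x))\prod_{i:y_i=j}\mu(a_i)\big]}
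{\E_{\mu\sim\Pi}\big[\prod_{i:y_i=j}\mu(a_i)\big]},
\end{equation}
with $0/0=0$. As $\cA$ is refined, this posterior converges almost surely to
$p(S,x)$. Its risk, which is its expected entropy, tends to $f^*$, and its error
tends to $\err^*$.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:unrolled}.}
If $\omega$ is quadratic, its proximity operator is linear. The rows of every
iterate then lie in the span of the $h(x_i)$, so $s_{T,\lambda}$ has order one.
Theorem~\ref{thm:fail} and \eqref{eq:pinsker} give a class environment with
$\inf f_T>f^*$.

Now let $\omega$ be nonquadratic. Put $\chi_\tau=\prox_{\tau\omega}$, and let
$\chi_\tau^t$ be its $t$-fold composition. These maps are odd, nondecreasing,
$1$-Lipschitz and onto $\R$. We first show that $\chi^T_\tau$ is not a polynomial
for some $\tau>0$. Otherwise, being odd and Lipschitz, it has the form
$z\mapsto c_\tau z$ for every $\tau$. We have
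\[
z-\chi^T_\tau(z)=\tau\sum_{t=1}^Tv_t,\qquad v_t\in\partial\omega(\chi_\tau^t(z)),
\]
and $\chi^t_\tau(z)\to z$ as $\tau\to0$. At every $z\neq0$ where $\omega$ is
differentiable, it follows that $(1-c_\tau)/\tau\to T\omega'(z)/z$. So
$\omega'(z)/z$ is constant almost everywhere and $\omega$ is quadratic, a
contradiction. Fix a suitable $\tau$, write $\chi=\chi_\tau$, and choose $b>0$
with $\chi^T(b)>0$. Define $\bar\beta$ as in \eqref{eq:bar}, and $\bar\cP$
accordingly.

For fine $\cA$ and then small $\epsilon>0$, the rule $s_j=\log(\zeta_j+\epsilon)$
has risk arbitrarily close to $f^*$. For each value of $a(x)$, it is an invariant
function of $(\ba,\bar\beta_j)$. If $N=2$, we subtract $(s_1+s_2)/2$ to make it
odd. Lemma~\ref{lem:interp}, applied to $\bar\cP$ with $\chi^T$ in place of
$\sigma$, expresses $s$ as in \eqref{eq:target} with $\bar\beta$ in place of
$\beta^P$. Define $R_\delta$ by \eqref{eq:readout} with $\chi^T$ in place of
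$\sigma$, and fix a small $\delta$. As features take the indicators $\one_z$,
$z\in\cZ$, each of weight $M$, and the blocks $(\nu,\delta c_\nu)$ of weight
$1/\delta$.

For rational weights $\gamma_l=m_l/m$, let $h$ contain $m_l$ copies of $g_l/m$,
and set $\eta=mNb$ and $\rho=\tau/\eta$. Then \eqref{eq:dyn} becomes
\[
W^{t+1}_{jl}=\chi\Big(W^t_{jl}+\sum_i\beta^t_{ij}g_l(x_i)\Big),\qquad
\beta^t_{ij}=Nb\big(\one[y_i=j]-\softmax(\tilde s^t(x_i))_j\big),
\]
with $\tilde s^t_j=\sum_l\gamma_lW^t_{jl}g_l$. This recursion is continuous in
$\gamma$, so we may again use real weights. Note that $\beta^0=\bar\beta$.

We claim that, as $M\to\infty$, for $1\leq t\leq T$,
\[
W^t_{jl}=\chi^t\Big(\sum_i\bar\beta_{ij}g_l(x_i)\Big)+o(1),\qquad \beta^t=o(1),
\]
uniformly over features, over $\cZ$ and over separated episodes. The first
relation is exact for $t=1$. If it holds at $t$, then
$\tilde s^t_j(x_i)=M(\chi^t(\bar\beta_{ij})+o(1))+O(1)$. Since
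$\chi^t(b)\geq\chi^T(b)>0$, all training margins tend to infinity, and so
$\beta^t=o(1)$. As $\chi$ is Lipschitz and the features are uniformly bounded,
the first relation follows at $t+1$.

At the validation point of a separated episode the indicator features contribute
zero, because the coefficients of $\one_{z(x)}$ stay zero. The blocks have bounded
total weight, so
$\tilde s^T_j(x)=R_\delta(a(x),\ba,\bar\beta_j)+o(1)$. Fix $M$ large. On every
episode $|W^T_{jl}|\leq TNb\,n_0\sup|g_l|$, so the scores are bounded
independently of $\cZ$. We conclude as in Step 5 of Appendix~\ref{app:univ}. \qed

\medskip\noindent\emph{Proof of Proposition~\ref{prop:one}.}
By rescaling $\rho$, assume $\omega(w)=w^2/2$. Let $\bar\mu=\E_{\mu\sim\Pi}\mu$.
On the cells of $\cA$ with positive $\bar\mu$-measure, the matrix
\[
K(a,a')=\frac{\E[\mu(a)\mu(a')]}{\bar\mu(a)\,\bar\mu(a')}
\]
is positive semidefinite. Choose $h$, constant on cells, with this Gram matrix,
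and let it vanish on the other cells. Order $S$ so that $y_j=j$. Then
$\zeta_j=\bar\mu(a(x))\,K(a(x),a_j)$.

Use the representation $\epsilon h$ with $\rho=\eta=1$. All scores are
$O(\epsilon^2)$, so all softmax probabilities tend to $1/N$ as $\epsilon\to0$.
Hence the score of class $j$, divided by $\epsilon^2$, tends to
\[
c\,\Big(K(a(x),a_j)-\frac1N\sum_iK(a(x),a_i)\Big),
\]
where $c=1$ for the exact head and $c=1-2^{-T}$ for \eqref{eq:dyn}. There are
finitely many configurations of cells. So for small $\epsilon$ the prediction
almost surely maximizes \eqref{eq:post}. Refining $\cA$ completes the proof. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor:cons}.}
Consider the finite measure on $\cX$ that counts the expected number of inputs of
an episode in a set. By Lusin's theorem and the density of ReLU networks on
compact sets \citep{leshno1993}, every bounded measurable $h$ is a limit in this
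measure of rational networks clipped to one fixed interval. The scores are
continuous in $(h(x),h(x_1),\dots,h(x_n),\rho)$, and by \eqref{eq:representer}
they remain bounded along the approximation. With Theorem~\ref{thm:univ}, this
gives $\inf_mf(\lambda_m)=f^*$.

By Hoeffding's inequality, the probability that the empirical and the true risk
differ by more than $\epsilon$ for some candidate at stage $J$ is at most
$2J\exp(-2\epsilon^2\sqrt J)$. These bounds are summable, and each $\lambda_m$ is
a candidate for all large $J$. The Borel--Cantelli lemma gives
$f(\hat\lambda_J)\to f^*$ almost surely. The statement about the error follows
from \eqref{eq:pinsker}. \qed

\end{document}
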